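# Importance Sampling When Only the Average Is Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling lets stochastic gradient methods depend on the average smoothness constant of the $n$ components of a finite sum. This average can be $n$ times the smoothness constant of the objective, and the standard guarantees are then no better than those of full-gradient methods. We show that bounds on the individual constants are unnecessary. Suppose that the components are convex on $\mathbb R^d$ and that their average is $L$-smooth and $\mu$-strongly convex, with $L,\mu$ known and $\kappa=L/\mu$. We give an adaptive importance sampling method that converges linearly, using $\tilde O(n+\sqrt{nd\kappa})$ expected gradient evaluations to halve the expected error. We also prove a lower bound for all randomized first-order methods. For every $n$, $d$ and $\kappa\le n$, the complexity of reaching a constant relative accuracy is $\tilde\Theta\big(n+\sqrt{n\min\{n,d\}\,\kappa}\big)$. In the upper bound, $dL$ can be replaced by a bound on the trace of the Hessian. If the Hessian of the average varies by at most a known factor $\chi$, a preconditioned version needs $\tilde O(n+d^3\chi^4)$ evaluations, with only polylogarithmic dependence on $\kappa$.

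## 1. Introduction

The cost of minimizing a finite sum $F=\frac1n\sum_i f_i$ with full gradients is governed by the condition number $\kappa=L/\mu$ of $F$. The guarantees for stochastic methods instead involve the smoothness constants $L_i$ of the components. Agarwal & Bottou (2015) pointed out that this difference can decide which kind of method is faster.

Importance sampling narrows the gap. Sampling proportionally to $L_i$ replaces $\max_iL_i$ by the mean $\bar L$ (Needell et al., 2014). El Hanchi et al. (2022) showed that a table of $n$ scalars suffices to learn a variance-reducing distribution during the run. Their method SRG+ also attains the condition number $\bar\kappa=\bar L/\mu$, provided the $L_i$ are supplied. With control variates and acceleration, the complexity becomes $\tilde O(n+\sqrt{n\bar\kappa})$ (Allen-Zhu, 2017), or more finely $\tilde O(n+\sum_i\sqrt{L_i/n\mu})$ (Jin et al., 2022).

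These bounds can be far from what $F$ itself suggests. The constant $L_i$ records the largest curvature of $f_i$ anywhere, and different components may be curved in different places. For example, let $\phi''$ be the indicator of $[0,1]$ and take

$$f_i(x)=\tfrac\mu2\|x\|^2+n(L-\mu)\,\phi(x_1-i).$$

Then $F$ is $L$-smooth, while every $L_i$ exceeds $n(L-\mu)$. The accelerated bounds above become $n\sqrt\kappa$, the cost of accelerated gradient descent. Can sampling help at all when only $F$ is known to be well conditioned?

We show that it can whenever $n$ is sufficiently larger than the dimension. Our method, probed reweighted gradient (PRG), measures the curvature of each component around the current snapshot with Gaussian probes at logarithmically many radii. Convexity makes these measurements valid in every direction, and their average is controlled by $F$ alone. The resulting complexity is $\tilde O(n+\sqrt{nd\kappa})$. In particular, polylogarithmically many passes suffice once $n\ge d\kappa$, however the curvature is divided among the components.

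We then show that for $\kappa\le n$, at constant relative accuracy, no randomized first-order method beats the better of PRG and accelerated gradient descent by more than logarithmic factors. Finally, we use the same probes to learn a preconditioner.

## 2. Preliminaries

We consider

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $F$ is $L$-smooth and $\mu$-strongly convex. Since $\partial F$ is the average of the sets $\partial f_i$, every component is differentiable. We write $x^*$ for the minimizer, $\delta(x):=F(x)-F(x^*)$, and

$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

An oracle call at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Our algorithms use only the gradient. The notation $\tilde O$, $\tilde\Theta$ hides factors polylogarithmic in the problem parameters.

To account for explicit regularization, let $\lambda\in[0,\mu]$ be a known number such that every $h_i:=f_i-\frac\lambda2\|\cdot\|^2$ is convex. Put $H:=\frac1n\sum_ih_i$, and let $\tau$ be a known number with

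$$\lambda+\operatorname{tr}\nabla^2H(x)\le\tau\quad\text{for almost every }x.\tag{2}$$

This is not an additional assumption, since **$\lambda=0$ and $\tau=dL$ are always admissible**. Condition (2) implies that $F$ is $\tau$-smooth. We set $\nu:=\tau/\mu\ge1$.

Given a snapshot $a$ and positive weights $\ell_i$ with mean $\bar\ell$, we draw $i$ with probability $p_i=\ell_i/(n\bar\ell)$. We then use the unbiased estimator of Johnson & Zhang (2013) with importance weights:

$$g=\nabla F(a)+\frac{\nabla f_i(y)-\nabla f_i(a)}{np_i}.\tag{3}$$

Accelerated analyses control its variance through the inequality

$$\|\nabla f_i(y)-\nabla f_i(a)\|^2\le\ell_i\,D_{f_i}(a,y).\tag{4}$$

Requiring (4) for all pairs $(a,y)$ forces $\ell_i\ge2L_i$, where $L_i$ is the best smoothness constant of $f_i$. During an epoch, however, $a$ is fixed. We therefore look for weights that satisfy (4), up to a negligible error, for this one snapshot and for every $y$ that the epoch might visit.

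## 3. Algorithm

The weights come from a geometric observation. Let $h$ be convex, $\xi=\nabla h(y)-\nabla h(a)$ and $\sigma=D_h(a,y)$. The tangent plane at $y$ gives

$$D_h(x,a)\ge\langle\xi,x-a\rangle-\sigma\qquad\text{for all }x.\tag{5}$$

A change of gradient at the single point $y$ thus forces $h$ above its linearization at $a$ on a whole half-space, which lies at distance $\sigma/\|\xi\|$ from $a$. A Gaussian probe with a comparable standard deviation enters this half-space with constant probability, in any dimension. Since the distance is unknown, we try a geometric sequence of radii.

**Algorithm 1** $\mathrm{Probe}(a,\rho,J,q)$

1. Let $S=\{2\rho\,2^{-j}:0\le j<J\}$, with smallest element $s_{\min}=4\rho\,2^{-J}$.
2. For each $i\in[n]$ and $s\in S$, draw fresh independent $\gamma_1,\dots,\gamma_q\sim N(0,I_d)$ and compute
$$c_i(s)=\frac1{qs}\sum_{u=1}^q\big\langle\nabla h_i(a+s\gamma_u)-\nabla h_i(a),\gamma_u\big\rangle .$$
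3. Return $\ell_i=256\max_{s\in S}c_i(s)+4\tau$ for $i\in[n]$.

PRG inserts these weights into an accelerated variance-reduced loop. It runs in stages, each started from the output of the previous one. Its parameters are

$$J=\lceil19+3\log_2\nu\rceil,\qquad q=\lceil64\ln(504\,n\nu^3)\rceil,\qquad K=\big\lceil\sqrt{\nu/(nq)}\big\rceil .\tag{6}$$

**Algorithm 2** One stage of PRG, started at $w$

1. Set $R=\|\nabla F(w)\|/\mu$, and return $w$ if $R=0$. Let $\Pi$ be the projection onto the ball of radius $R$ around $w$. Set $a=z=w$.
2. For $k=K+1,\dots,8K$:
   - Compute $(\ell_i)_{i=1}^n=\mathrm{Probe}(a,2R,J,q)$ and $\nabla F(a)$.
   - Set $m=\lceil\bar\ell/(2\mu K^2)\rceil$ and $\alpha=1/(\mu Km)$.
   - For $t=1,\dots,m$:
     - Set $x_t=\Pi(z-\alpha\nabla F(a))$ and $y_t=(1-\frac1k)a+\frac1kx_t$.
     - Draw $i\sim p$ and form $g_t$ by (3) at $y_t$.
     - Update $z\leftarrow\Pi(z-\alpha g_t)$.
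   - Update $a\leftarrow\frac1m\sum_ty_t$.
3. Return $a$.

The method stores $O(n+d)$ numbers. Unlike SRG, it uses a control variate and periodic passes over the data.

## 4. Theory

We first analyze PRG and then show that its complexity is nearly optimal. The proofs are in Appendices A and B.

### 4.1. Intermediate lemmas

The first lemma is the central one. It shows that the weights control the variance throughout a ball, and that their mean depends only on $F$.

**Lemma 4.1.** *Let $(\ell_i)=\mathrm{Probe}(a,\rho,J,q)$. Then $\mathbb E\bar\ell\le260J\tau$. Moreover, with probability at least $1-ne^{-q/64}$, the following holds simultaneously for all $y$ with $\|y-a\|\le\rho$:*

$$\mathbb E_{i\sim p}\Big\|\frac{\nabla f_i(y)-\nabla f_i(a)}{np_i}\Big\|^2\le\bar\ell\,D_F(a,y)+\bar\ell^{\,2}s_{\min}^2 .\tag{7}$$

The second lemma describes one epoch. Let $a_k,z_k$ be the values of $a,z$ after epoch $k$, with $a_K=z_K=w$. Define the Lyapunov function

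$$T^k:=k\,\delta(a_k)+\frac{\mu K}2\|z_k-x^*\|^2 .$$

**Lemma 4.2.** *For $K<k\le8K$, conditionally on $w$,*

$$\mathbb E\,T^k\le\mathbb E\,T^{k-1}+K\tau R^2\big(16640\,J4^{-J}+18\,ne^{-q/64}\big).$$

### 4.2. Main result

**Theorem 4.3.** *For problem (1) under (2), a stage of PRG started at $w$ returns a point $w^+$ with $\mathbb E\,\delta(w^+)\le\delta(w)/2$. Hence, for $\varepsilon\in(0,1/2]$, PRG started at $x_0$ finds $\hat x$ with $\mathbb E\,\delta(\hat x)\le\varepsilon\,\delta(x_0)$. Its expected number of gradient evaluations is*

$$O\Big(\big(n\log^2(2n\nu)+\sqrt{n\nu}\,\log^{3/2}(2n\nu)\big)\log\frac1\varepsilon\Big).$$

*One may always take $\nu=d\kappa$.*

The trace form can be much better than $d\kappa$. For regularized linear models, $h_i(x)=\phi_i(\langle u_i,x\rangle)$ has a Hessian of rank at most one, so $\tau=\bar L$ is admissible. PRG then recovers the rate $\tilde O(n+\sqrt{n\bar\kappa})$ without being given the individual constants. In the example of Section 1, $\lambda=\mu$ and $\tau=L$ are admissible, and the bound falls from $n\sqrt\kappa$ to $\tilde O(n+\sqrt{n\kappa})$.

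### 4.3. Lower bound

The next result allows arbitrary adaptive randomized algorithms. There is no restriction on their memory, computation or query points.

**Theorem 4.4.** *Let $\Lambda=\ln(16n^3)$, and let $r\ge1$ be an integer with $r\le n/2$ and $256\Lambda r^2\le d$. There is a family of problems (1), all with $x^*\ne0$, for which*

$$L=257\mu r^2\Big(1+\frac{8n\Lambda}d\Big),\qquad\lambda=\mu,\qquad\tau=2113\,\mu\,nr^2\Lambda$$

*are admissible and the following holds. If an algorithm makes at most $nr/512$ oracle calls in expectation on each member of the family, then on some member its output satisfies*

$$\mathbb E\|\hat x-x^*\|^2\ge\|x^*\|^2/64 .$$

Let $Q(n,d,\kappa)$ be the least worst-case expected number of calls needed to guarantee $\mathbb E\|\hat x-x^*\|^2\le\|x_0-x^*\|^2/100$ on problem (1).

**Corollary 4.5.** *For all $n\ge2$, $d\ge1$ and $1\le\kappa\le n$,*

$$Q(n,d,\kappa)=\tilde\Theta\Big(n+\sqrt{n\min\{n,d\}\,\kappa}\Big).$$

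*For the class specified by (2) with $\lambda=\mu$, the corresponding complexity is $\tilde\Theta(n+\sqrt{n\nu})$ whenever $\nu\le\min\{n^3,nd\}$.*

For $\kappa\le n$, the dimension therefore decides whether sampling helps. If $d\ge n$, accelerated gradient descent is optimal up to logarithms. If $d<n$, the optimal number of passes is $\tilde\Theta(1+\sqrt{d\kappa/n})$. Some restriction on $\kappa$ is unavoidable, because cutting-plane methods use $\tilde O(nd)$ calls for every $\kappa$.

## 5. Extension

Lemma 4.1 also lets us estimate an averaged Hessian of $F$ from sampled gradients. Repeating this while decreasing a regularization parameter produces a preconditioner. The cost then depends on how much the Hessian of $F$ varies, and only logarithmically on its eigenvalues.

**Theorem 5.1.** *In problem (1), suppose that $A\preceq\nabla^2F(x)\preceq\chi A$ for almost every $x$, where $\chi\ge1$ is known and $A\succ0$ is unknown. There is an algorithm that makes $\tilde O(n+d^3\chi^4)$ gradient evaluations and, with probability at least $3/4$, returns $\hat x$ with $\delta(\hat x)\le\varepsilon\,\delta(x_0)$. The hidden factor is polylogarithmic in $n,d,\chi,\kappa$ and $1/\varepsilon$.*

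Here too, nothing beyond convexity is assumed of the components. The proof is in Appendix C. We do not claim that the term $d^3\chi^4$ is optimal.

## 6. Related work

Three lines of work are closest to our upper bound. The first uses fixed distributions built from the $L_i$ (Needell et al., 2014; Allen-Zhu, 2017; Jin et al., 2022). For quadratic components, $\bar L\le\operatorname{tr}\nabla^2F\le dL$, so these results already give $\tilde O(n+\sqrt{nd\kappa})$. For regression, leverage scores give more (Agarwal et al., 2020). The inequality $\bar L\le dL$ fails for general convex components, and Lemma 4.1 is our substitute for it.

The second line adapts the distribution during the run. It uses line searches (Schmidt et al., 2015), local smoothness of the losses (Vainsencher et al., 2015), stored gradient norms (El Hanchi et al., 2022), or online learning (Zhao et al., 2022). Dorn (2026) studies the cost of locating a few unknown exceptional components in nonconvex problems. We know of no guarantee in these works that attains Theorem 4.3 from the smoothness of $F$ alone.

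The third line obtains weights from random evaluations. Jambulapati et al. (2023) sparsify sums of norms using the expected value of each term under a log-concave distribution. Our statistic $c_i(s)$ is a finite-difference, Gaussian form of the trace estimator of Hutchinson (1989). What we add is that its maximum over radii certifies (7) at every point of a ball.

The loop in Algorithm 2 is assembled from known parts. It combines the negative momentum of Allen-Zhu (2017), in the form of Zhou et al. (2018), with an optimistic step (Rakhlin & Sridharan, 2013). Related combinations appear in Joulani et al. (2020) and Liu et al. (2022).

Our lower bound uses a randomly rotated chain, as in Woodworth & Srebro (2016), whose instances have dimension larger than $n$. Hiding each link in a random component follows Carmon et al. (2021). Masking distant queries with a convex "wall" is an idea of Bubeck et al. (2019). The new requirement here is that $n$ walls must fit in dimension $d\ll n$ while their sum stays smooth. Their combined curvature produces the factor $n/d$ in Theorem 4.4.

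## 7. Conclusion

We showed that convexity of the components and smoothness of their strongly convex average suffice for accelerated variance reduction, provided the sampling weights are measured anew at each snapshot. For $\kappa\le n$, this determines the oracle complexity at constant relative accuracy, up to logarithmic factors, in terms of $n$, $d$ and the condition number of the objective itself. Our bounds do not settle the whole range $\kappa>n$. The results are theoretical: the constants are large, and we have not tested the method. It would be useful to know whether the probes can be refreshed one component at a time, as the table of SRG is, so that full passes are no longer needed.

## References

Agarwal, A. and Bottou, L. A lower bound for the optimization of finite sums. *ICML*, 2015.

Agarwal, N., Kakade, S., Kidambi, R., Lee, Y. T., Netrapalli, P., and Sidford, A. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.

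Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.

Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

Dorn, Y. The query complexity of unknown sparse gradient residuals. arXiv:2611.16638, 2026.

El Hanchi, A., Stephens, D. A., and Maddison, C. J. Stochastic reweighted gradient descent. *ICML*, 2022.

Hutchinson, M. F. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics: Simulation and Computation*, 1989.

Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. Sparsifying sums of norms. *FOCS*, 2023.

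Jin, Y., Sidford, A., and Tian, K. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. *COLT*, 2022.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

Joulani, P., Raj, A., György, A., and Szepesvári, C. A simpler approach to accelerated optimization: Iterative averaging meets optimism. *ICML*, 2020.

Liu, Z., Nguyen, T. D., Ene, A., and Nguyen, H. L. Adaptive accelerated (extra-)gradient methods with variance reduction. *ICML*, 2022.

Needell, D., Ward, R., and Srebro, N. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *NeurIPS*, 2014.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Springer, 2004.

Rakhlin, A. and Sridharan, K. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

Schmidt, M., Babanezhad, R., Ahmed, M., Defazio, A., Clifton, A., and Sarkar, A. Non-uniform stochastic average gradient method for training conditional random fields. *AISTATS*, 2015.

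Vainsencher, D., Liu, H., and Zhang, T. Local smoothness in variance reduced optimization. *NeurIPS*, 2015.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Zhao, B., Lyu, B., and Kolar, M. L-SVRG and L-Katyusha with adaptive sampling. arXiv:2201.13387, 2022.

Zhou, K., Shang, F., and Cheng, J. A simple stochastic variance reduced algorithm with fast convergence rates. *ICML*, 2018.

# Supplementary material

## A. Analysis of PRG

### Proof of Lemma 4.1

*The mean weight.* Each $c_i(s)$ is nonnegative because $h_i$ is convex. Since $\nabla H$ is Lipschitz, Gaussian integration by parts gives

$$\mathbb E\,\frac1n\sum_ic_i(s)=\frac1s\,\mathbb E\langle\nabla H(a+s\gamma),\gamma\rangle=\mathbb E\operatorname{tr}\nabla^2H(a+s\gamma)\le\tau .$$

Put $c_i:=\max_sc_i(s)$. Then $c_i\le\sum_sc_i(s)$, so $\mathbb E\bar\ell\le256J\tau+4\tau\le260J\tau$.

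*One component and one point.* Fix $i$ and a point $y$ with $\|y-a\|\le\rho$. Put $\xi=\nabla h_i(y)-\nabla h_i(a)$ and $\sigma=D_{h_i}(a,y)$, and suppose that $\xi\ne0$. We have

$$0\le\sigma\le\sigma+D_{h_i}(y,a)=\langle\xi,y-a\rangle\le\rho\|\xi\| .$$

Hence there is a smallest $s(y)\in S$ with $s(y)\ge2\sigma/\|\xi\|$. Either $s(y)=s_{\min}$ or $s(y)<4\sigma/\|\xi\|$.

Write $s=s(y)$. If $\langle\xi,\gamma\rangle\ge\|\xi\|$, then convexity and (5) give

$$\langle\nabla h_i(a+s\gamma)-\nabla h_i(a),s\gamma\rangle\ge D_{h_i}(a+s\gamma,a)\ge s\|\xi\|-\sigma\ge\frac{s\|\xi\|}2 .$$

This event has probability $\mathbb P(N(0,1)\ge1)>1/8$. By the Chernoff bound, with probability at least $1-e^{-q/64}$ it occurs for at least $q/16$ of the $q$ probes at radius $s$. The remaining probes contribute nonnegative terms. Therefore

$$\mathbb P\Big(c_i\ge\frac{\|\xi\|}{32\,s(y)}\Big)\ge1-e^{-q/64}.\tag{8}$$

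*All points at once.* In (8), the random variable $c_i$ does not depend on $y$, and the threshold does not depend on the probes. Take a sequence of points whose thresholds increase to their supremum over the ball. The corresponding events are nested, so their intersection also has probability at least $1-e^{-q/64}$.

On this intersection, $\|\xi\|\le32c_i\,s(y)$ for every $y$ in the ball with $\xi\neq0$. The two cases for $s(y)$ give

$$\|\xi\|^2\le128\,c_i\sigma+1024\,c_i^2s_{\min}^2 ,$$

which also holds when $\xi=0$. Now $D_{f_i}(a,y)=\sigma+\frac\lambda2\|y-a\|^2$ and $\ell_i\ge\max\{256c_i,4\lambda\}$. Hence

$$\|\nabla f_i(y)-\nabla f_i(a)\|^2\le2\|\xi\|^2+2\lambda^2\|y-a\|^2\le\ell_iD_{f_i}(a,y)+\ell_i^2s_{\min}^2 .$$

Take a union bound over $i$. The left side of (7) equals $\frac{\bar\ell}n\sum_i\|\nabla f_i(y)-\nabla f_i(a)\|^2/\ell_i$, and (7) follows. ∎

### Proof of Lemma 4.2

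Strong convexity gives $\|w-x^*\|\le R$. The ball of Algorithm 2 thus contains $x^*$, as well as all the points $a,z,x_t,y_t$. In particular $\|y_t-a\|\le2R$.

Condition on everything up to and including the probes of epoch $k$, and suppose first that (7) holds. Consider one inner step. Drop the index $t$, and write $G=\nabla F(a)$ and $z^+=\Pi(z-\alpha g)$. The two projections and Young's inequality give

$$\begin{aligned}
2\alpha\langle g,z^+-x^*\rangle&\le\|z-x^*\|^2-\|z^+-x^*\|^2-\|z^+-z\|^2,\\
2\alpha\langle G,x-z^+\rangle&\le\|z^+-z\|^2-\|x-z^+\|^2,\\
2\alpha\langle g-G,x-z^+\rangle&\le\alpha^2\|g-G\|^2+\|x-z^+\|^2 .
\end{aligned}$$

Adding them yields

$$\langle g,x-x^*\rangle\le\frac{\|z-x^*\|^2-\|z^+-x^*\|^2}{2\alpha}+\frac\alpha2\|g-G\|^2 .\tag{9}$$

The points $x$ and $y$ are fixed before the index is drawn, so $\mathbb E_ig=\nabla F(y)$. Since $x-y=(k-1)(y-a)$,

$$\begin{aligned}
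\langle\nabla F(y),x-x^*\rangle&=\langle\nabla F(y),y-x^*\rangle+(k-1)\langle\nabla F(y),y-a\rangle\\
&\ge k\,\delta(y)-(k-1)\delta(a)+(k-1)D_F(a,y).
\end{aligned}$$

The choice of $m$ ensures that $\alpha\bar\ell/2\le K\le k-1$. By (7), the last term of (9) therefore has expectation at most $(k-1)D_F(a,y)+K\bar\ell s_{\min}^2$. The Bregman terms cancel, leaving

$$k\,\delta(y)\le(k-1)\delta(a)+\frac{\|z-x^*\|^2-\mathbb E_i\|z^+-x^*\|^2}{2\alpha}+K\bar\ell s_{\min}^2 .$$

Average over the $m$ steps, and use the convexity of $\delta$ together with $1/(\alpha m)=\mu K$. The conditional expectation of $T^k$ is then at most $T^{k-1}+K\bar\ell s_{\min}^2$.

If (7) fails, we use that $F$ is $\tau$-smooth and that the ball has diameter $2R$:

$$T^k\le8K\cdot2\tau R^2+2\mu KR^2\le18K\tau R^2 .$$

Combining the two cases with Lemma 4.1, $T^{k-1}\ge0$ and $s_{\min}^2=64R^24^{-J}$ proves the claim. ∎

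### Proof of Theorem 4.3

Strong convexity gives $T^K\le2K\delta(w)$. Smoothness gives $\|\nabla F(w)\|^2\le2\tau\delta(w)$, so $\tau R^2\le2\nu^2\delta(w)$. Also $K\le2\nu$.

By (6) and $J4^{-J}\le2^{-J}$, each of $16640J4^{-J}$ and $18ne^{-q/64}$ is at most $1/(28\nu^3)$. Summing Lemma 4.2 over the $7K$ epochs gives

$$\mathbb E\,\delta(w^+)\le\frac{\mathbb E\,T^{8K}}{8K}\le\frac{\delta(w)}4+\frac78\cdot4\nu^3\delta(w)\cdot\frac1{14\nu^3}=\frac{\delta(w)}2 .$$

An epoch uses $O(nJq+m)$ gradients, and Lemma 4.1 gives $\mathbb E\,m\le1+130J\nu/K^2$. From any starting point, the expected cost of a stage is therefore

$$O\big(KnJq+J\nu/K\big)=O\big(J(nq+\sqrt{nq\nu})\big).$$

Running $\lceil\log_2(1/\varepsilon)\rceil$ stages completes the proof. ∎

## B. Analysis of the lower bound

Sections B.1 to B.4 prove Theorem 4.4, and Section B.5 proves Corollary 4.5.

### B.1. Construction

Let $\omega=4\sqrt{\Lambda/d}$. The hypotheses give $r\omega\le1/4$ and $r\le d/2$. Draw a uniformly random orthonormal family $v_1,\dots,v_r$. Independently, draw uniformly random distinct indices $i_1,\dots,i_r\in[n]$. Define the links

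$$e_1(x)=1-\langle v_1,x\rangle-\omega,\qquad e_j(x)=\langle v_{j-1}-v_j,x\rangle-\omega\quad(2\le j\le r).$$

For $0\le p\le r$, let $\mathcal C_p$ be the convex hull of the closed unit ball and the points $rv_1,\dots,rv_p$. The wall is

$$b(x)=\omega\operatorname{dist}(x,\mathcal C_r).$$

For $e\in\mathbb R$ and $b\ge0$, let

$$\Phi(e,b)=\frac12\min_{u\ge b}\big\{u^2+(e-u)_+^2\big\}=\begin{cases}b^2/2,&e\le b,\\ \big(b^2+(e-b)^2\big)/2,&b\le e\le2b,\\ e^2/4,&e\ge2b.\end{cases}$$

The first expression shows that $\Phi$ is convex and nondecreasing in $b$. In particular $\Phi(e,b)\ge e_+^2/4$. The second shows that $\Phi$ is continuously differentiable, with $0\le\partial_b\Phi\le b$.

With $\beta=32\mu r^2$, the components are

$$f_i(x)=\frac\mu2\|x\|^2+n\beta\cdot\begin{cases}\Phi(e_j(x),b(x)),&i=i_j,\\ b(x)^2/2,&i\notin\{i_1,\dots,i_r\}.\end{cases}$$

We call components of the second kind *blank*. Every $f_i-\frac\mu2\|\cdot\|^2$ is convex, so $\lambda=\mu$ is admissible.

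### B.2. Smoothness of the average

Half the squared distance to a closed convex set is convex and $1$-smooth. Outside $\mathcal C_r$, the function $b$ therefore has a locally Lipschitz gradient. Along a line of unit direction $u$, it satisfies $|b'|\le\omega$ and $0\le b\,b''\le\omega^2$ almost everywhere outside $\mathcal C_r$.

On each of its three pieces, the second derivative of $\Phi$ in a direction $(e',b')$ is at most $2e'^2+3b'^2$. Hence, almost everywhere on the line,

$$\big(\Phi(e_j,b)\big)''\le2\langle\nabla e_j,u\rangle^2+3\omega^2+\partial_b\Phi\cdot b''\le2\langle\nabla e_j,u\rangle^2+4\omega^2 .$$

The final bound also holds on the segment of the line inside $\mathcal C_r$, where $b=0$. The gradient is continuous across the boundary of $\mathcal C_r$, because $\partial_b\Phi\le b$ vanishes there. For a blank component, $(b^2/2)''\le\omega^2$.

It follows that $H=F-\frac\mu2\|\cdot\|^2$ has a Lipschitz gradient, with

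$$\nabla^2H\preceq\beta\Big(2\sum_j\nabla e_j\nabla e_j^\top+4n\omega^2I\Big).$$

The matrix $\sum_j\nabla e_j\nabla e_j^\top$ has norm at most $4$ and trace at most $2r$. So $F$ has smoothness constant at most $\mu+\beta(8+64n\Lambda/d)$, and

$$\operatorname{tr}\nabla^2H\le\beta(4r+64n\Lambda)\le66\beta n\Lambda .$$

The values of $L$ and $\tau$ in the theorem are thus admissible.

### B.3. The minimizer

The point $\bar v=\sum_jv_j$ is the average of the points $rv_j$, so $b(\bar v)=0$. All the $e_j(\bar v)$ are negative. Hence $F(x^*)\le F(\bar v)=\mu r/2$, which implies

$$\|x^*\|^2\le r,\qquad\sum_je_j(x^*)_+^2\le\frac{2\mu r}\beta=\frac1{16r}.$$

By Cauchy–Schwarz, $\sum_je_j(x^*)_+\le1/4$. Summing the first $j$ links gives $1-\langle v_j,x^*\rangle\le1/4+r\omega\le1/2$. Thus

$$\langle v_j,x^*\rangle\ge1/2\qquad\text{for all }j\le r.\tag{10}$$

### B.4. What an algorithm can learn

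We first consider an algorithm that makes at most $nr/128$ calls.

*An idealized oracle.* This oracle keeps a counter $p$, initially zero. On a call $(i,x)$ with $p<r$ and $i=i_{p+1}$, it reveals $v_{p+1}$ and increments $p$. It then answers every call using $\mathcal C_p$ in place of $\mathcal C_r$, and treats all components other than $i_1,\dots,i_p$ as blank.

Let $p$ be the counter just before a point $x$ is queried or output. Let $x_\perp$ be the part of $x$ orthogonal to $v_1,\dots,v_p$. Call $x$ *typical* if

$$|\langle v_j,x\rangle|\le\frac\omega2\|x_\perp\|\qquad\text{for all }j>p.$$

*The idealized answer is correct at typical points.* Let $\pi$ be the projection of $x$ onto $\mathcal C_p$, and put $y=x-\pi$. The set $\mathcal C_p$ is invariant under orthogonal maps that fix $v_1,\dots,v_p$. By uniqueness of the projection, $y_\perp$ is a multiple of $x_\perp$. For $j>p$ it follows that

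$$\langle y,rv_j\rangle\le\frac{r\omega}2\|y\|\le\|y\|\le\langle y,\pi\rangle .$$

The last inequality holds because $\pi$ maximizes $\langle y,\cdot\rangle$ over $\mathcal C_p$, which contains the unit ball. So $\pi$ is also the projection of $x$ onto each of $\mathcal C_{p+1},\dots,\mathcal C_r$, and the wall is computed correctly.

Next, $\|\pi_\perp\|\le1$ gives $b(x)\ge\omega(\|x_\perp\|-1)$. For $j\ge p+2$, typicality then yields

$$e_j(x)\le\omega\|x_\perp\|-\omega\le b(x).$$

Component $i_j$ therefore has the value and gradient of a blank component at $x$. A call to component $i_{p+1}$ reveals $v_{p+1}$ before it is answered, so that answer is correct too.

*All points are typical with probability at least $7/8$.* In the idealized run, given the history, each unrevealed $v_j$ is uniform on the unit sphere of a subspace of dimension $d-p\ge d/2$. For $v$ uniform on the unit sphere of $\mathbb R^m$ and a fixed unit vector $u$, we have $\mathbb P(|\langle v,u\rangle|>t)\le2e^{-mt^2/2}$ (Ball, 1997).

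Each typicality inequality thus fails with probability at most $2e^{-d\omega^2/16}=2e^{-\Lambda}$. There are at most $n^2$ points, counting the output, and at most $n$ vectors. The total failure probability is at most $2n^3e^{-\Lambda}=1/8$.

*Few links are found with probability at least $7/8$.* Divide the idealized run into phases according to the value of $p$. When phase $p$ begins, $i_{p+1}$ is conditionally uniform on $n-p\ge n/2$ indices. The answers do not depend on it until it is queried. So the phase ends within $n/32$ calls with conditional probability at most $1/16$. Call such a phase short.

Put $r'=\lceil r/2\rceil$. If the first $r'$ phases end within $nr/128\le nr'/64$ calls, then at least $r'/2$ of them are short. The expected number of short phases among them is at most $r'/16$. By Markov's inequality, this happens with probability at most $1/8$.

*The error.* With probability at least $3/4$, the real and idealized runs coincide, the output $\hat x$ is typical, and more than $r/2$ vectors remain unrevealed. On this event there are two cases.

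- If $\|\hat x\|\ge2\sqrt r$, then $\|\hat x-x^*\|^2\ge r$.
- Otherwise, $|\langle v_j,\hat x\rangle|\le\omega\sqrt r\le1/4$ for each unrevealed $j$, and (10) gives $\|\hat x-x^*\|^2\ge r/32$.

Finally, consider an algorithm with at most $nr/512$ expected calls. It exceeds $nr/128$ calls with probability at most $1/4$. Applying the argument above to its truncation shows that $\|\hat x-x^*\|^2\ge r/32$ with probability at least $1/2$. Some member of the family therefore has

$$\mathbb E\|\hat x-x^*\|^2\ge r/64\ge\|x^*\|^2/64 .$$

This proves Theorem 4.4. ∎

### B.5. Proof of Corollary 4.5

*Upper bounds.* Apply Theorem 4.3 with $\varepsilon=1/(100\nu)$, and use $\frac\mu2\|x-x^*\|^2\le\delta(x)\le\frac\tau2\|x-x^*\|^2$. For the first claim with $d>n$, use instead accelerated gradient descent, which needs $O(\sqrt\kappa\log2\kappa)$ full gradients (Nesterov, 2004).

*The term $n$.* By translation, take $x_0=0$. Let every component equal $\frac\mu2\|x\|^2$, and add $-n\mu s x_1$ to one uniformly random component, where $s$ is a random sign. Then $x^*=(s,0,\dots,0)$, and $L=\lambda=\tau=\mu$ are admissible.

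An algorithm with at most $n/16$ expected calls stops within $n/4$ calls with probability at least $3/4$. It finds the special component within $n/4$ calls with probability at most $1/4$. So with probability at least $1/2$ it stops with no information about $s$. Its expected squared error is then at least $1/2$ overall, which shows that $\Omega(n)$ calls are needed.

*The second term.* Let $P=\sqrt{\kappa\min\{n,d\}/n}$ and $r=\lfloor P/(50\sqrt\Lambda)\rfloor$. If $r=0$, the bound $\Omega(n)$ suffices. Otherwise, $\kappa\le n$ gives $P^2\le\min\{n,d\}$, so $r\le n/2$ and $256\Lambda r^2\le d$. Moreover,

$$257r^2\Big(1+\frac{8n\Lambda}d\Big)\le\frac{2313\,r^2n\Lambda}{\min\{n,d\}}\le\kappa .$$

Theorem 4.4 gives $Q(n,d,\kappa)=\Omega(nP/\sqrt\Lambda)$.

For the trace class, take $r=\lfloor\sqrt{\nu/(2113\,n\Lambda)}\rfloor$. The condition $\nu\le\min\{n^3,nd\}$ gives $r\le n/2$ and $256\Lambda r^2\le d$. Theorem 4.4, or the bound $\Omega(n)$ if $r=0$, then gives $\Omega(\sqrt{n\nu/\Lambda})$. ∎

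## C. Analysis of the extension

### Proof of Theorem 5.1

Let $N=\lceil\log_2\kappa\rceil$, $\beta_t=L2^{-t}$ and $\eta=1/(24(N+1))$. We construct matrices $M_0,\dots,M_N$ with

$$\tfrac12(A+\beta_tI)\preceq M_t\preceq\tfrac32(\chi A+\beta_tI).\tag{11}$$

Since $A\preceq LI$, we may take $M_0=LI$. The algorithm aborts if some $M_t$ is not positive definite.

*Probing in the current metric.* Suppose that (11) holds at $t$. Put $W=M_t^{-1/2}$, $\tilde f_i(u)=f_i(Wu)$ and $\tilde F(u)=F(Wu)$. Then $\tilde F$ is $2\chi$-smooth. Run Algorithm 1 on the $\tilde f_i$ with

$$a=0,\quad\rho=1,\quad\lambda=0,\quad\tau=2\chi d,\quad J=\lceil2+\tfrac12\log_2d\rceil,\quad q=\lceil64\ln(n/\eta)\rceil .$$

Then $s_{\min}^2\le1/d$. By Lemma 4.1 and Markov's inequality, with probability at least $1-2\eta$, both (7) holds and $\bar\ell\le\ell_+:=520J\chi d/\eta$. Condition on this event.

*Estimating a Hessian.* Draw $u$ uniformly from the unit sphere and, independently, $i\sim p$. Form

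$$Z=d\,\frac{\nabla\tilde f_i(u)-\nabla\tilde f_i(0)}{np_i}\,u^\top .$$

By the divergence theorem, $\mathbb EZ$ is the average of $\nabla^2\tilde F$ over the unit ball. Thus $\mathbb EZ=W\bar AW$ for some $\bar A$ with $A\preceq\bar A\preceq\chi A$. Since $D_{\tilde F}(0,u)\le\chi$, inequality (7) gives

$$\mathbb E\|Z\|_{\mathrm F}^2\le V:=d^2\ell_+(\chi+\ell_+/d)=\tilde O(d^3\chi^2).$$

Let $B$ be the symmetric part of the mean of $\lceil36\chi^2V/\eta\rceil$ independent copies of $Z$. By Chebyshev's inequality, $\|B-W\bar AW\|\le1/(6\chi)$ with probability at least $1-\eta$.

*Updating the metric.* Set $M_{t+1}=W^{-1}BW^{-1}+\beta_{t+1}I$. By (11), $M_t\preceq3\chi(A+\beta_{t+1}I)$. Therefore

$$\pm\big(M_{t+1}-\bar A-\beta_{t+1}I\big)\preceq\frac{M_t}{6\chi}\preceq\frac12(A+\beta_{t+1}I),$$

which gives (11) at $t+1$. All $N$ rounds succeed with probability at least $1-3N\eta\ge7/8$. Together they use $\tilde O(n+d^3\chi^4)$ gradients.

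*Solving the preconditioned problem.* Since $\beta_NI\preceq\mu I\preceq\chi A$, we have $A/2\preceq M_N\preceq3\chi A$. The function $u\mapsto F(M_N^{-1/2}u)$ is thus $1/(3\chi)$-strongly convex and $2\chi$-smooth.

Run PRG on it from $M_N^{1/2}x_0$, with $\lambda=0$, $\nu=6d\chi^2$ and target $\varepsilon/16$. Stop if it exceeds sixteen times the cost bound of Theorem 4.3. By Markov's inequality, it stops early or misses the accuracy $\varepsilon$ with total probability at most $1/8$. Its cost is $\tilde O(n+\chi\sqrt{nd})=\tilde O(n+d\chi^2)$. The overall failure probability is at most $1/4$. ∎
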